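# Optimal Switching Cost for Linear Markov Decision Processes under Both Arbitrary and Stochastic Initial States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear Markov decision processes (MDPs) with dimension $d$, horizon $H$ and $A$ actions, where the agent plays $K$ episodes and should rarely change its policy. Gao, Xie, Du and Yang obtained regret $\widetilde O(\sqrt{d^3H^4K})$ with $O(dH\log K)$ switches. For $K$ above a fixed polynomial in $d$ and $H$, we give a polynomial-time algorithm that plays deterministic Markov policies and has regret $\widetilde O(\sqrt{dH^3K\min\{d,\log A\}})$. It makes $O(dH\log K/\log\log K)$ switches on every sequence of initial states fixed in advance. If the initial states are i.i.d., the same algorithm makes only $O(dH\log\log K)$ switches, without being told so. The second count matches a known lower bound. We prove a lower bound that matches the first when $\log K\le d\le A\le \mathrm{poly}(K)$.

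## 1 Introduction

In clinical studies and large software systems, deploying a new policy costs far more than running the current one again. Gao et al. (2021) studied this constraint in linear MDPs and kept the regret of Jin et al. (2020) with $O(dH\log K)$ policy changes. He et al. (2023) then reached regret $\widetilde O(d\sqrt{H^3K})$ for large $K$ at the same switching cost. Two questions arise.

1. **Can the switching cost adapt to the environment?** Arbitrary initial states force nearly $\log K$ switches, already in bandits (Ruan et al., 2021). For stochastic initial states the known lower bound is only $\Omega(dH\log\log K)$ (Qiao and Wang, 2023). A rule based on doubling determinants pays $\log K$ in both cases.
2. **Does a sharper dependence on $d$ cost extra switches?** In bandits with few actions, regret can scale with $\sqrt d$ in place of $d$. The low-switching algorithm of Ruan et al. (2021) for this rate makes $O(d\log d\log K)$ switches, against their lower bound of $\Omega(d\log K/\log(d\log K))$.

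Our contributions are as follows.

- One efficient algorithm has regret $\widetilde O(\sqrt{dH^3K\min\{d,\log A\}})$, with $O(dH\log K/\log\log K)$ switches in general and $O(dH\log\log K)$ switches for i.i.d. initial states (Theorem 1).
- A variant allows adaptively chosen initial states. It has both switching bounds and regret $\widetilde O(d\sqrt{H^3K})$ (Corollary 1).
- Regret $\widetilde O(\sqrt{dH^3K})$ requires $\Omega(dH\log K/\log\log K)$ switches when $A\ge d\ge\log K$ (Theorem 2). With $H=2$, this closes the bandit gap above for Bernoulli rewards, large $K$ and $\log K\le d\le A\le\mathrm{poly}(K)$.

## 2 Related Work

The closest result is LSVI-UCB++ (He et al., 2023), with regret $\widetilde O(d\sqrt{H^3K}+d^7H^8)$ and $O(dH\log K)$ switches. Agarwal et al. (2023) obtained the same leading term, and Zhao et al. (2026) lowered the additive term to $d^5H^4$. The lower bound $\Omega(d\sqrt{H^3K})$ of Zhou et al. (2021) uses exponentially many actions.

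For tabular MDPs, Qiao et al. (2022) achieved $O(SAH\log\log K)$ switches. For linear MDPs, Qiao and Wang (2023, Theorem 7.2) showed that regret $\widetilde O(\sqrt{\mathrm{poly}(d,H)K})$ requires $\Omega(dH\log\log K)$ switches.

We use several earlier ideas.

- Levels of conditionally independent samples come from Auer (2002) and Chu et al. (2011). Ruan et al. (2021) gave a rarely switching version.
- Variance and uncertainty weights, monotone upper and lower estimates, and the split of an estimate into $V^*$ and a small remainder follow He et al. (2023).
- Determinant potentials for counting switches are due to Abbasi-Yadkori et al. (2011). Doubly exponential schedules appear in Cesa-Bianchi et al. (2013).
- Random replay of coarse learners is used in nonstationary learning (Wei and Luo, 2021).
- Barycentric spanners are due to Awerbuch and Kleinberg (2008).

What we add is a clock that decides both when a level is updated and when it plays, together with the two bounds on how often it triggers a switch.

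## 3 Preliminaries

### 3.1 Notations

We write $\|y\|_\Lambda=\sqrt{y^\top\Lambda y}$. The expression $\mathrm{clip}(z)$ denotes the projection of $z$ onto $[0,2H]$. The notation $\widetilde O$ hides powers of $\log(K/\delta)$, where $\delta$ is the failure probability.

### 3.2 Markov Decision Process

The state space is standard Borel, and there are $A\ge2$ actions. Step $h\le H$ has an unknown kernel $P_h$ and an unknown reward $r_h\in[0,1]$, observed along the trajectory. Put $T_hf=r_h+P_hf$ and $\mathbb V_hf=P_hf^2-(P_hf)^2$. The value functions $V_h^\pi,V_h^*,Q_h^*$ are as usual.

In episode $k$ the agent chooses a deterministic Markov policy $\pi_k$ and then receives the initial state $x_1^k$. Its regret is
$$\mathrm{Regret}(K)=\sum_{k\le K}\big(V_1^*-V_1^{\pi_k}\big)(x_1^k).$$
The initial states are *oblivious* if the sequence is independent of the agent's randomness and of the transition noise. Fixed sequences and i.i.d. sequences are examples.

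### 3.3 Linear Markov Decision Process

A map $\phi$ into $\mathbb R^d$ with $\|\phi\|\le1$ is known, and
$$P_h(\cdot\mid x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle,\qquad r_h=\langle\phi,\theta_h\rangle.$$
We use the standard normalization $\|\theta_h\|\le\sqrt d$ and $\|\int f\,d\mu_h\|\le\sqrt d\,\|f\|_\infty$.

### 3.4 Switching Cost

The global switching cost is $N_{\rm switch}=\sum_{k<K}\mathbb 1\{\pi_k\ne\pi_{k+1}\}$.

## 4 Algorithm and Result

**Parameters.** Let $\iota=\log(3K/\delta)$ and $L=\min\{d,\log_2A\}$. Choose $\gamma\in[\iota,K^{1/30}]$ and put $n=\log K/\log\gamma$. The algorithm has $M$ levels, where $M$ is the least positive integer with $\gamma^{(3/2)^{M-1}}\ge K^{1/30}$. Set
$$\lambda=\frac1{dH^2},\quad \epsilon=K^{-2},\quad \Gamma=d^3H\iota^5,\quad \alpha=\iota^2\sqrt d,\quad\beta=\iota^2\sqrt L,\quad q=\iota^2\beta\sqrt{\gamma^3HK/d}.$$
For $1\le\ell\le M$, set
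$$\rho_\ell=\gamma^{(3/2)^{M-\ell}},\qquad C_\ell=\iota\rho_\ell,\qquad p_\ell=(\gamma/\rho_\ell)^3,\qquad \tau_\ell=\frac{dHq}{p_\ell K}.$$

**Data.** Episode $k$ is played by one level $\ell_k$ and receives an independent uniform label $\chi_k\in\{0,\dots,M\}$. It enters regressions only after being *committed*. Among the committed episodes played by levels at most $\ell$, those with label $0$ form the *working set* $\mathcal W^\ell$. Those with label $\ell$ form the *reserved set* $\mathcal R^\ell$.

Write $\phi_{i,h}=\phi(x_h^i,a_h^i)$. With the weights $\sigma_{i,h}$ given below, define for a set $D$ of episodes
$$\Lambda_h(D)=\lambda I+\sum_{i\in D}\frac{\phi_{i,h}\phi_{i,h}^\top}{\sigma_{i,h}^2},\qquad \widehat P_h^Df=\phi^\top\Lambda_h(D)^{-1}\sum_{i\in D}\frac{\phi_{i,h}f(x_{h+1}^i)}{\sigma_{i,h}^2}.$$
The estimate $\widehat T_h^Df$ adds the observed reward to each target. The *width* and *exploration reward* of level $\ell$ are
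$$w_h^\ell=\|\phi\|_{\Lambda_h(\mathcal W^\ell)^{-1}},\qquad u_h^\ell=\min\{1,C_\ell\beta w_h^\ell\}.$$
Both are nonincreasing in time and in $\ell$.

**$Q$-function estimation.** Each level keeps functions $\overline Q_h^\ell$ and $\underline Q_h^\ell$, initially $2H$ and $0$. A dummy level $0$ keeps these initial values forever. Let $\overline V_h^\ell,\underline V_h^\ell$ be the maxima over actions, with value zero at step $H+1$.

To *refresh* level $\ell$, perform the following for $h=H,\dots,1$:
$$\begin{aligned}\overline Q_h^\ell&\leftarrow\min\Big\{\overline Q_h^\ell,\ \overline Q_h^{\ell-1},\ \min_{(D,b)}\mathrm{clip}\big(\widehat T_h^D\overline V_{h+1}^\ell+b+u_h^\ell+\epsilon\big)\Big\},\\ \underline Q_h^\ell&\leftarrow\max\Big\{\underline Q_h^\ell,\ \underline Q_h^{\ell-1},\ \max_{(D,b)}\mathrm{clip}\big(\widehat T_h^D\underline V_{h+1}^\ell-b-\epsilon\big)\Big\}.\end{aligned}\tag{1}$$
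Here $(D,b)$ ranges over $(\mathcal W^\ell,\alpha w_h^\ell)$ and, if $\ell\ge2$, $(\mathcal R^{\ell-1},\beta w_h^{\ell-1})$.

For the weights, let $\overline V=\overline V_{h+1}^\ell$ and $\Delta=\overline V-\underline V_{h+1}^\ell$, and define
$$s_h^\ell=\mathbb V_h\overline V+\Gamma P_h\Delta^2 .$$
With $\widehat P=\widehat P_h^{\mathcal W^\ell}$, let $\widehat s_h^\ell$ be the projection of $\widehat P\,\overline V^2-\mathrm{clip}(\widehat P\,\overline V)^2+\Gamma\widehat P\Delta^2$ onto $[0,8\Gamma H^2]$. An episode $k$ played by level $\ell$ gets
$$\sigma_{k,h}^2=H+\big(\widehat s_h^\ell+2\iota\Gamma Hw_h^\ell\big)(x_h^k,a_h^k).$$

**Policy update.** Episode $k$ *reaches* the levels $\ell\le\ell_k$. Each level divides the episodes that reach it into consecutive *blocks*, each active or inactive. All blocks of level $M$ are active. At a level $\ell<M$:

- the first $32dH$ blocks are active;
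- the next $\lceil600dH/p_\ell\rceil$ blocks are inactive;
- each later block is active independently with probability $p_\ell$.

Blocks are measured by clocks. Let $g^\ell=\max\{0,\overline V_1^\ell-\underline V_1^\ell\}$. Using the functions in force during episode $k$, define
$$g_k^\ell=g^\ell(x_1^k),\qquad y_k^1=\tau_1,\qquad y_k^\ell=\tau_\ell+g_k^{\ell-1}/C_{\ell-1}\quad(\ell\ge2).$$
With $w_{k,h}=w_h^{\ell_k}(x_h^k,a_h^k)$, also define
$$\Psi_k=(M+1)\,\mathbb 1\{\chi_k=0\}\sum_h\Big(5C_{\ell_k}\beta w_{k,h}+4\alpha w_{k,h}\mathbb 1\{\alpha w_{k,h}>1/C_1\}\Big).$$

> **Algorithm 1.** Refresh levels $1,\dots,M$ and open their first blocks with clocks at zero. For $k=1,\dots,K$:
>
> 1. Let $\ell_k$ be the lowest level whose current block is active.
> 2. Play the greedy policy of $\overline Q^{\ell_k}$, with fixed tie breaking. Record the weights and the label.
> 3. For each $\ell\le\ell_k$, add $g_k^\ell+y_k^\ell$ to clock $\ell$. Also add $\Psi_k$ to clock $\ell_k$.
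> 4. At each level whose clock is at least $q$, close the block, reset the clock and open the next block.
> 5. If the block of level $\ell_k$ was closed, commit its episodes and refresh levels $\ell_k,\dots,M$ in that order.

Each $Q$-function is a minimum or maximum of explicitly stored functions, so the running time is polynomial in $d,H,A,K$.

**Theorem 1 (Regret and switching cost).** There is an absolute constant $c_0$ with the following property. Let $\delta\in(0,1)$ and $K\ge(2dH\iota)^{c_0}$, and let the initial states be oblivious. With probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)=O\big(\gamma^{3/2}\iota^6\sqrt{dLH^3K}\big),\qquad N_{\rm switch}=O\big(dHn+\log n\,\log(1/\delta)\big),$$
and, if the initial states are i.i.d., also
$$N_{\rm switch}=O(dH\log n).$$

The choice $\gamma=\iota$ gives $n\le\log K/\log\log K$, and hence the bounds in the abstract for constant $\delta$. Freezing the policy when the first switching bound is reached makes that bound hold surely.

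The regret is optimal up to logarithms when $A\ge2^d$ (Zhou et al., 2021). It is also optimal when $A\le\mathrm{poly}(K)$ and $H$ is at least a constant multiple of $\log d$. This follows from the tabular bound $\Omega(\sqrt{SAH^3K})$ of Domingues et al. (2021), applied with two actions and $\lfloor d/2\rfloor$ states.

Some restriction on the initial states is needed for a logarithmic dependence on $A$. With adaptive contexts, the minimax regret of linear bandits grows like $A^{1/4}$ for small $A$ (Jin, 2026). The theorem of Gao et al. allows adaptive initial states, and the next result covers that model.

**Corollary 1 (Adaptive initial states).** Modify Algorithm 1 by setting $\gamma=\iota$, $L=d$ and $y_k^\ell=\tau_\ell$. At levels $\ell<M$, make all blocks after the first $32dH$ inactive. Let $K\ge(2dH\iota)^{c_0}$ and allow adaptively chosen initial states. With probability at least $1-\delta$, the regret is $\widetilde O(d\sqrt{H^3K})$ and $N_{\rm switch}=O(dH\log K/\log\log K)$. For i.i.d. initial states, $N_{\rm switch}=O(dH\log\log K)$.

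## 5 Proof Sketch of Theorem 1

Appendix A contains the full proof.

### 5.1 Regret Analysis

Levels $1,\dots,\ell$ never use the transitions in $\mathcal R^\ell$. Level $\ell+1$ can therefore apply a fixed-design confidence bound to that set. All transition laws at one step are dominated by a single measure of mass at most $2d$. The union bound thus needs to cover only the actions, which gives the radius $\beta$.

Level $\ell-1$ inflates its bonus by $C_{\ell-1}$. As a result, its estimation error along any near-optimal policy is at most about $g^{\ell-1}/C_{\ell-1}$. The clock records this error and the level's own bonuses, so each active block has regret $O(q)$. It remains to count active blocks.

### 5.2 Switching Cost Analysis

Call a block heavy if its own bonuses supply a constant share of its clock. A heavy block of level $\ell$ multiplies a determinant by $\rho_\ell$, so there are $O(dH\log K/\log\rho_\ell)$ of them. These counts form a geometric series, and the levels cost only a constant factor. Random activation controls the remaining blocks.

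With i.i.d. initial states, the opening blocks of level $\ell-1$ already cover every policy that level $\ell$ will play. After rare samples are downweighted in the analysis, the determinant has room to grow by only $\rho_\ell^{O(dH)}$. Each level then needs $O(dH)$ active blocks, and the random blocks are never reached.

## 6 Lower Bound

**Theorem 2.** Let $A\ge d\ge32$, $H\ge2$ and $K\ge dH$, and let $m\le d/4$ be a positive integer. Suppose an algorithm plays deterministic policies and has $\mathbb EN_{\rm switch}\le dHm/100$ on every instance. Then some linear MDP with a fixed sequence of initial states has
$$\mathbb E\,\mathrm{Regret}(K)=\Omega\Big(\frac1m\Big(\frac K{dH}\Big)^{1/(2m)}\sqrt{dH^3K}\Big).$$

Suppose $K\ge(dH)^2$ and $d\ge\log K$. Taking $m$ to be a small multiple of $\log K/\log\log K$ shows that regret $\widetilde O(\sqrt{dH^3K})$ requires $\Omega(dH\log K/\log\log K)$ switches.

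### 6.1 Proof Sketch of Theorem 2

We embed $\Omega(dH)$ arms in the MDP, as Qiao and Wang (2023) do. We magnify the features from stage to stage, in the spirit of Ruan et al. (2021). A bias too small to detect in earlier stages then becomes costly in the current one, so most arms must be tried again in every stage. Appendix B gives the proof.

## 7 Conclusion and Future Works

One efficient algorithm can adapt its switching cost to the initial states while keeping the $\sqrt d$ regret available with few actions.

**Smaller $K$.** Our threshold on $K$ is a polynomial of large degree, which we have not optimized. Below it we claim no improvement.

**Few actions or low dimension.** Theorem 2 matches Theorem 1 when $\log K\le d\le A\le\mathrm{poly}(K)$. We do not determine the optimal switching cost for arbitrary initial states outside this range.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.
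- A. Agarwal, Y. Jin, T. Zhang. VO$Q$L: Towards optimal regret in model-free RL with nonlinear function approximation. COLT 2023.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
- N. Cesa-Bianchi, O. Dekel, O. Shamir. Online learning with switching costs and other adaptive adversaries. NeurIPS 2013.
- W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS 2011.
- O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT 2021.
- M. Gao, T. Xie, S. S. Du, L. F. Yang. A provably efficient algorithm for linear Markov decision process with low switching cost. arXiv:2101.00494, 2021.
- J. He, H. Zhao, D. Zhou, Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML 2023.
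- C. Jin, Z. Yang, Z. Wang, M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT 2020.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- D. Qiao, Y.-X. Wang. Near-optimal deployment efficiency in reward-free reinforcement learning with linear function approximation. ICLR 2023.
- D. Qiao, M. Yin, M. Min, Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. ICML 2022.
- Y. Ruan, J. Yang, Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. STOC 2021.
- C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT 2021.
- Q. Zhao, Q. Di, J. He, H. Zhao, K. Ji, Q. Gu. Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596, 2026.
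- D. Zhou, Q. Gu, C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT 2021.

## Appendix A: Upper Bound Proof

We write $\lesssim$ for inequality up to an absolute constant that does not depend on $c_0$. For large $c_0$, the number $\iota$ exceeds every such constant, and each fixed polynomial in $d,H,\iota$ used below is at most $K^{0.01}$. In particular,
$$M\lesssim\log n\le\log\iota,\qquad \rho_1\le K^{0.05},\qquad K^{0.49}\le q\le K^{0.56},\qquad K^{-0.51}\le\tau_\ell\le K^{-0.28}.$$
The definitions also give $p_\ell/p_{\ell-1}=\tau_{\ell-1}/\tau_\ell=\rho_{\ell-1}$.

### A.1 Basic properties of the regression estimates

**Fact 1.** Let $X_i\in[0,1]$ be adapted, with conditional means $m_i$. Each of the following holds for all partial sums simultaneously, with probability at least $1-e^{-t}$:
$$\sum X_i\le2\sum m_i+t,\qquad\sum m_i\le2\sum X_i+2t.$$

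This follows from Ville's inequality and the conditional bounds $\mathbb Ee^{X_i}\le e^{2m_i}$ and $\mathbb Ee^{-X_i}\le e^{-m_i/2}$.

We omit $h$ from $\phi_{i,h},\sigma_{i,h},w_{i,h},\Lambda_h$ when it is fixed. By construction,
$$w_i\le H\sqrt d,\qquad\max\{H,2\iota\Gamma Hw_i\}\le\sigma_i^2\le K^{0.01},\qquad w_i^2/\sigma_i^2\le\sqrt d/\Gamma.\tag{2}$$
Moreover, $\|\phi_i\|_{\Lambda(\mathcal W^\ell)^{-1}}\le w_i$ at all later times if $\ell\ge\ell_i$. Define
$$\xi_D(f)=\sum_{i\in D}\sigma_i^{-2}\phi_i\big(f(x_{h+1}^i)-P_hf(x_h^i,a_h^i)\big).$$
If $|f|\le2H$, the coefficient vectors of $P_hf$ and $T_hf$ have norm at most $3H\sqrt d=3/\sqrt\lambda$. The ridge regression identity therefore gives
$$\big|\widehat T_h^Df-T_hf-\phi^\top\Lambda(D)^{-1}\xi_D(f)\big|\le3\|\phi\|_{\Lambda(D)^{-1}}.\tag{3}$$
The same holds with $P$ in place of $T$.

Every working or reserved set has the form $\{i:\chi_i=\chi,\ i\le k_{\ell_i}\}$ for a label $\chi$ and cutoffs $k_1,\dots,k_M\in\{0,\dots,K\}$. Let $\mathcal N$ be a minimal $1/K$-net of the ball of radius $K$ in $\mathbb R^d$. Rounding to $\mathcal N$ moves a vector by at most $1/2$ in every norm $\|\cdot\|_{\Lambda(D)}$. A union bound over steps, labels, cutoffs and $\mathcal N$ costs $O(d\iota^2)$ in the exponent.

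**Lemma 1.** With probability at least $1-\delta/8$, we have $\Lambda_h(\mathcal W^\ell)\preceq9\Lambda_h(\mathcal R^\ell)$ for all $h,\ell$ at all times.

*Proof.* Fix cutoffs and $z\in\mathcal N$. Let $X_i=\min\{1,(z^\top\phi_i)^2/\sigma_i^2\}\mathbb 1\{i\le k_{\ell_i}\}$. The label of an episode is independent of its trajectory and of the past. Hence $X_i\mathbb 1\{\chi_i=0\}$ and $X_i\mathbb 1\{\chi_i=\ell\}$ have equal conditional means. Fact 1 and the union bound give
$$\sum_{\chi_i=0}X_i\le4\sum_{\chi_i=\ell}X_i+O(d\iota^2).$$
If $\|z\|_{\Lambda(\mathcal W^\ell)}\le2\alpha$, the truncation is inactive by (2), since $4\alpha^2\sqrt d/\Gamma\le1$. For such $z$,
$$\|z\|^2_{\Lambda(\mathcal W^\ell)}\le4\|z\|^2_{\Lambda(\mathcal R^\ell)}+O(d\iota^2).$$
Now take any $z$ with $\|z\|_{\Lambda(\mathcal W^\ell)}=\alpha$ and round it. Since $\alpha^2=d\iota^4$, we obtain $\|z\|_{\Lambda(\mathcal R^\ell)}\ge\alpha/3$. ∎

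**Lemma 2.** Let $\mathcal F$ be a fixed class of functions bounded by $2H$, with a sup-norm $1/K$-cover of size $e^G$. On the event of Lemma 1, outside probability $\delta/8$, the following holds for every step and every working or reserved set $D$. If $f\in\mathcal F$, $v\ge1/\Gamma$ and $\mathbb V_hf(x_h^i,a_h^i)\le v\sigma_i^2$ for all $i\in D$, then
$$\|\xi_D(f)\|_{\Lambda(D)^{-1}}\lesssim1+vt+(G+d\iota^2)/t\qquad\text{for all }t\in[1,\Gamma].$$

*Proof.* Fix a label, cutoffs, $z\in\mathcal N$ and a cover element $f'$. Reveal each label at the start of its episode. Let $X_i$ be the $i$-th term of $z^\top\xi_D(f')$ if $|z^\top\phi_i|\le\sigma_i^2/(4H)$, and zero otherwise. These are martingale differences bounded by $1$. Write $\mathbb E_i$ for the corresponding conditional expectation. Since $\mathbb E_ie^{X_i}\le e^{\mathbb E_iX_i^2}$, the union bound gives
$$\sum_iX_i\le\sum_i\mathbb E_iX_i^2+O(G+d\iota^2).$$

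Given $f$, choose a cover element $f'$ within $1/K$ of it, and write $\Lambda=\Lambda(D)$. Then $\|\xi_D(f-f')\|_{\Lambda^{-1}}\le2$, and the variances of $f'$ are at most $3v\sigma_i^2$.

Let $\xi=\xi_D(f')$, which we may assume nonzero, and round $t\Lambda^{-1}\xi/\|\xi\|_{\Lambda^{-1}}$ to $z\in\mathcal N$. Then $\|z\|_\Lambda\le2t$ and $z^\top\xi\ge\frac t2\|\xi\|_{\Lambda^{-1}}$. Lemma 1 and (2) give $|z^\top\phi_i|\le6tw_i\le\sigma_i^2/(4H)$, so no term is truncated. Finally, $\sum_i\mathbb E_iX_i^2\le12vt^2$. Dividing by $t/2$ proves the claim. ∎

We next define the states at which the reserved sets may mislead. If $L=d$, every state is *good*. Otherwise put $t_0=L+10\iota$. Call $x$ *bad* at step $h$ if, for some action $a$, level $j$ and time,
$$\Big|\sum_{i\in\mathcal R^j}c_i\big(V^*_{h+1}(x^i_{h+1})-P_hV^*_{h+1}(x_h^i,a_h^i)\big)\Big|>\sqrt{2t_0\sum_{i\in\mathcal R^j}c_i^2\,\mathbb V_hV_{h+1}^*(x_h^i,a_h^i)}+t_0H\max_{i\in\mathcal R^j}|c_i|,\tag{4}$$
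where $c_i=\phi(x,a)^\top\Lambda(\mathcal R^j)^{-1}\phi_i/\sigma_i^2$. Other states are good. Let $\mathcal B_h$ be the random set of bad states.

**Lemma 3.** With probability at least $1-\delta/8$, all initial states $x_1^k$ are good, and $P_h(\mathcal B_{h+1}\mid x,a)\le\epsilon/(2H)$ for all $h<H$ and all $x,a$.

*Proof.* Condition on the initial states, and generate each transition from its own independent seed. Fix $j,h,x,a$ and a time. Condition further on all labels and block coins, and on all seeds except those at steps $h'\ge h$ of episodes with label $j$.

Levels $1,\dots,j$ use no transition with label $j$, and they use nothing computed by higher levels. The conditioning therefore fixes their whole evolution. It also fixes $\mathcal R^j$ and its step-$h$ state-action pairs and weights. The summands in (4) are then independent and centered. By Bernstein's inequality, (4) has probability at most $2e^{-t_0}$. Each fixed state is thus bad with probability at most $2AM(K+1)e^{-t_0}\le\delta K^{-8}$.

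Choose at most $d$ state-action pairs $z_1,z_2,\dots$ whose features form a basis of the feature span, with volume at least half the supremum. By Cramer's rule, every feature has coefficients in $[-2,2]$ in this basis. Hence
$$P_h(\cdot\mid x,a)\le2\sum_sP_h(\cdot\mid z_s).$$
The right side is a fixed measure of mass at most $2d$. By Fubini's theorem, its expected mass on $\mathcal B_{h+1}$ is at most $2d\delta K^{-8}$. Markov's inequality and a union bound over steps and initial states complete the proof. ∎

Let $K'\le K$ be the last episode preceded by at most $dH\iota^2$ commits. Until we show that $K'=K$, we consider only the first $K'$ episodes.

During this period, each $Q$-function combines $O(MdH\iota^2)$ of the clipped expressions in (1). Each expression has $O(d^2)$ parameters bounded by $K^2$, and is $\frac12$-Hölder in them with a constant polynomial in $K$. The value functions therefore lie in a fixed class $\mathcal V$ whose log covering number, at any accuracy of order $1/K$, is $O(Md^3H\iota^3)$.

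We apply Lemma 2 to two classes. The first is $\{V_h^*\}_h$, with $G\le\iota$. The second consists of the functions
$$V,\qquad V-V_h^*,\qquad V^2/(4H),\qquad (V-V')^2/(2H)\qquad(V,V'\in\mathcal V),$$
and has $G\le\Gamma$. From now on, assume the events of Lemmas 1–3.

**Lemma 4.** After every refresh of level $\ell$, the following hold at every step $h$.

1. At good states, $|\widehat T_h^Df-T_hf|\le b$ for $f\in\{\overline V_{h+1}^\ell,\underline V_{h+1}^\ell\}$ and each pair $(D,b)$ in (1).
2. At good states, $\underline Q_h^\ell\le Q_h^*$, and $\overline Q_h^\ell$ is at least the optimal $Q$-function for the reward $r+u^\ell$.
3. At all states, $|\widehat s_h^\ell-s_h^\ell|\le\iota\Gamma Hw_h^\ell$. Consequently, the weights satisfy $H+s_h^\ell\le\sigma^2\le H+s_h^\ell+3\iota\Gamma Hw_h^\ell$.

*Proof.* We use induction over refreshes, and backward induction over $h$ within a refresh. Write $V^*=V^*_{h+1}$.

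Take $i\in D$, and let $\overline V_i,\underline V_i,\Delta_i$ be the functions used for its weight. Episode $i$ was played earlier by a level at most $\ell$. By monotonicity in (1) and the induction hypothesis,
$$\underline V_i\le\underline V_{h+1}^\ell\le V^*\le\overline V_{h+1}^\ell\le\overline V_i\qquad\text{at good states.}$$
Let $F$ be any of $f-V^*$, $\overline V_i-V^*$ and $\Delta^2/(2H)$. Then $|F|\le\Delta_i$ at good states and $|F|\le 2H$ everywhere. At $(x_h^i,a_h^i)$, Lemma 3 gives
$$P_hF^2\le P_h\Delta_i^2+2H\epsilon\le\sigma_i^2/\Gamma.$$
Also $\mathbb V_h\overline V_i\le\sigma_i^2$. Thus $V^*$ and $f$ have variance $O(\sigma_i^2)$. So does $f^2/(4H)$, because $z\mapsto z^2/(4H)$ is $1$-Lipschitz on $[0,2H]$.

Apply Lemma 2 with $t=\Gamma$, $t=\iota\sqrt d$ and $t=\sqrt\Gamma$, respectively. In the norm $\|\cdot\|_{\Lambda(D)^{-1}}$, it yields
$$\|\xi_D(f-V^*)\|+\Big\|\xi_D\Big(\frac{\Delta^2}{2H}\Big)\Big\|\lesssim1,\qquad\|\xi_D(V^*)\|\lesssim\iota\sqrt d,\qquad\|\xi_D(f)\|+\Big\|\xi_D\Big(\frac{f^2}{4H}\Big)\Big\|\lesssim\sqrt\Gamma.\tag{5}$$

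*Part 1.* For the working set, use (3) and the first two bounds in (5). For the reserved set with $L=d$, use Lemma 1 as well. If $L<d$, then (4) fails at a good state. Writing $w=w_h^{\ell-1}$, Lemma 1 and (2) give $\sum_ic_i^2\sigma_i^2\le9w^2$ and $|c_i|\le9w/(2\iota\Gamma H)$. Hence
$$|\phi^\top\Lambda(D)^{-1}\xi_D(V^*)|\lesssim\sqrt{L\iota}\,w.$$
Adding (3) and the first bound in (5) gives a total error of at most $\beta w$.

*Part 2.* Optimal values for $r+u^\ell$ lie in $[0,2H]$. Bad next states change an expectation by at most $\epsilon$. Part 1 and backward induction therefore show that each new expression in (1) is a valid bound. The old expressions remain valid, because $u^\ell$ is nonincreasing in time and in $\ell$.

*Part 3.* By (3) and (5), the three terms of the estimate have errors $O(H\sqrt\Gamma w_h^\ell)$, $O(H\sqrt\Gamma w_h^\ell)$ and $O(\Gamma Hw_h^\ell)$. The projection cannot increase the error, since $s_h^\ell\in[0,8\Gamma H^2]$. ∎

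### A.2 Decomposing the regret

Fix an episode $k$ and write $\ell=\ell_k$. Let $\mathbb E_k$ be the expectation over its trajectory and label, given the past and $x_1^k$. Let $e_h$ be the smallest of the bonuses $b$ in (1), and define
$$Z_k=\mathbb E_k\sum_h(u_h^\ell+4e_h)(x_h^k,a_h^k)+3H\epsilon.$$

**Lemma 5.**

1. Both $g_k^\ell$ and the regret of episode $k$ are at most $Z_k$.
2. If some level holds or once held the functions $u'$ and $g'$, then $\mathbb E_k\sum_hu_h'\le g'(x_1^k)+Z_k$.
3. $Z_k\le8y_k^\ell+2\mathbb E_k\Psi_k$.
4. $\mathbb E_k\sum_h\sigma_{k,h}^2\lesssim H^2+\iota\Gamma H^2(Z_k+\mathbb E_k\Psi_k)$.

*Proof.* Expectations here are integrals under the law of $\pi=\pi_k$, with the realized functions and bad sets held fixed.

*Part 1.* At a good state with its greedy action, Lemma 4 gives
$$\overline V_h^\ell\le T_h\overline V_{h+1}^\ell+u_h^\ell+2e_h+\epsilon,\qquad\underline V_h^\ell\ge T_h\underline V_{h+1}^\ell-2e_h-\epsilon.$$
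Clipping does not affect the second inequality, since $T_h\underline V_{h+1}^\ell-\epsilon\le Q_h^*\le H$.

Let $\kappa_h=\max\{|\overline V_h^\ell-\underline V_h^\ell|,|\overline V_h^\ell-V_h^\pi|\}\le2H$. At good states both differences are nonnegative, so
$$\kappa_h\le u_h^\ell+4e_h+2\epsilon+P_h\kappa_{h+1}.$$
Bad states add at most $\epsilon$ per step in expectation. Thus $\mathbb E_k\kappa_h\le Z_k$ for all $h$. The case $h=1$ and optimism prove part 1.

*Part 2.* Let $\overline V',\underline V'$ be the value functions held with $u'$. At $x_1^k$, Lemma 4 and part 1 give
$$V_1^\pi+\mathbb E_k\sum_hu'_h\le\overline V_1',\qquad\underline V_1'\le V_1^*\le V_1^\pi+Z_k.$$
Adding these inequalities proves the claim.

*Part 3.* If $\ell=1$, then $e_h=\alpha w_h^1\le C_1\beta w_h^1$, so $Z_k\le\mathbb E_k\Psi_k+3H\epsilon$. If $\ell\ge2$, then
$$e_h\le u_h^{\ell-1}/C_{\ell-1}+\alpha w_h^\ell\,\mathbb 1\{\alpha w_h^\ell>1/C_1\}.$$
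To see this, use $e_h\le\beta w_h^{\ell-1}$ where $u_h^{\ell-1}<1$, and $e_h\le\alpha w_h^\ell$ elsewhere. Part 2 now gives
$$Z_k\le\mathbb E_k\Psi_k+4(g_k^{\ell-1}+Z_k)/C_{\ell-1}+3H\epsilon.$$
The claim follows from $C_{\ell-1}\ge8$ and $H\epsilon\le\tau_\ell$.

*Part 4.* We have $s_h^\ell\le2\mathbb V_hV_{h+1}^\pi+(\Gamma+2)P_h\kappa_{h+1}^2$ and $\mathbb E_k\kappa_{h+1}^2\le2HZ_k$. The law of total variance gives $\mathbb E_k\sum_h\mathbb V_hV_{h+1}^\pi\le H^2$. Conclude with Lemma 4(3) and $\mathbb E_k\sum_hw_{k,h}\le\mathbb E_k\Psi_k$. ∎

To pass between conditional expectations and observed values, we need one more event. For $\ell\ge2$, let $\Lambda^\circ,w^\circ,u^\circ,g^\circ$ be the working matrices and functions of level $\ell-1$ just after its first $32dH$ blocks are committed. No episode reaches level $\ell$ before then. Consider these quantities, each at most $K^{0.06}$:

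- $\Psi_k$, $\sum_h\sigma_{k,h}^2$ and $\sum_hu_h^\circ(x_h^k,a_h^k)$, on episodes played by level $\ell$, with conditional means taken under $\mathbb E_k$;
- in the i.i.d. case, $g_k^\ell$ and $g^\circ(x_1^k)$, on episodes reaching level $\ell$, with conditional means taken before $x_1^k$ is drawn.

Apply Fact 1 with a union bound over levels and starting times. With probability at least $1-\delta/8$, on every time interval, the observed sum $X$ and the sum $\bar X$ of conditional means satisfy
$$X\le2\bar X+K^{0.1},\qquad\bar X\le2X+K^{0.1}.\tag{6}$$
Assume this event too.

A clock increment is at most $q$, so every block has total clock at most $2q$. For an active block $b$ of level $\ell$, let $Z_b,Y_b,\Psi_b$ be the sums of $Z_k,y_k^\ell,\Psi_k$ over it. The block has at most $2q/\tau_\ell$ episodes. Lemma 5, (6) and $\iota\Gamma\tau_\ell\le1$ give
$$Z_b\le8Y_b+4\Psi_b+2K^{0.1}\lesssim q,\qquad\sum_{k\in b}\sum_h\sigma_{k,h}^2\lesssim\nu_\ell:=\frac{H^2q}{\tau_\ell}=\frac{Hp_\ell K}d.\tag{7}$$

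Let $S_\ell$ be the number of nonempty active blocks of level $\ell$. The policy changes only when an active block begins or ends. Therefore
$$\mathrm{Regret}\lesssim q\sum_\ell S_\ell,\qquad N_{\rm switch}\le2\sum_\ell S_\ell.\tag{8}$$

Call a closed active block *heavy* if $\Psi_b\ge q/20$, and *light* otherwise. A light block satisfies
$$q\le Z_b+Y_b+\Psi_b\le9Y_b+q/4+2K^{0.1},$$
so $Y_b\ge q/20$. Let $N_\ell$ count the heavy blocks of level $\ell$, and put $Y^\ell=\sum_{k:\ell_k=\ell}y_k^\ell$. Then
$$S_\ell\le N_\ell+20Y^\ell/q+1.\tag{9}$$

### A.3 Analysis for switching cost: oblivious initial states

The *samples* of a block are its pairs $(k,h)$ with $\chi_k=0$. Its *leverage* is the sum of $w_{k,h}^2/\sigma_{k,h}^2$ over its samples.

**Lemma 6.** For $\eta>1$, at most $dH\log(1+KH)/\log\eta$ closed active blocks of one level have leverage at least $\eta$. Every heavy block of level $\ell$ has leverage at least $\rho_\ell$.

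*Proof.* For positive definite $\Lambda$,
$$\det\Big(\Lambda+\sum_iz_iz_i^\top\Big)\ge\det\Lambda\cdot\Big(1+\sum_i\|z_i\|^2_{\Lambda^{-1}}\Big).\tag{10}$$
Apply this to the working matrices at the start of the block. Widths can only decrease during the block. Hence $\prod_h\det\Lambda_h(\mathcal W^\ell)$ grows by a factor of at least one plus the leverage between the start and the commit. Its total growth is at most $(1+KH)^{dH}$. This proves the first claim.

In a heavy block, at least one of the following holds, with sums taken over its samples:
$$\text{(I)}\quad\sum w\gtrsim\frac q{MC_\ell\beta},\qquad\qquad\text{(II)}\quad\sum w\,\mathbb 1\{\alpha w>1/C_1\}\gtrsim\frac q{M\alpha}.$$
In case (I), Cauchy–Schwarz and (7) give
$$\sum\frac{w^2}{\sigma^2}\ge\frac{(\sum w)^2}{\sum\sigma^2}\gtrsim\frac{q^2}{M^2C_\ell^2\beta^2\nu_\ell}=\frac{\iota^2}{M^2}\,\rho_\ell.\tag{11}$$
Since $M\lesssim\log\iota$, the leverage is at least $\rho_\ell$. In case (II), it is at least a constant times $q/(M\alpha^2C_1K^{0.01})$. This exceeds $K^{1/4}\ge\rho_\ell$. ∎

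Since $\sum_\ell1/\log\rho_\ell\le3/\log\gamma$, Lemma 6 gives $\sum_\ell N_\ell\lesssim dHn$.

**Lemma 7.** Let $t=\log(24M/\delta)$ and $S_0=0$. With probability at least $1-\delta/8$, every level satisfies
$$Y^\ell\lesssim q\,(dH+t+S_{\ell-1}/\iota).$$

*Proof.* Fix $\ell<M$. Condition on the initial states, seeds and labels, and on the coins of all other levels. The evolution of levels below $\ell$ is then fixed. In particular, so are the episodes that reach level $\ell$ and the numbers $y_k^\ell$.

For a block $b$ decided by a coin, let $X_b\le2q$ be the sum of $y_k^\ell$ that the block would have if it were inactive. This depends only on earlier coins.

Refreshes use only committed data. Until the block closes, level $\ell$ therefore has the same functions whichever way the coin falls. An active block has the additional clock increments $\Psi_k\ge0$, so it closes no later. Its actual sum is thus at most $X_b$.

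Apply Fact 1 to $X_b\mathbb 1\{b\text{ active}\}/(2q)$ and to $X_b\mathbb 1\{b\text{ inactive}\}/(2q)$. Since $p_\ell\le1/2$,
$$\sum_{b\text{ active}}X_b\le8p_\ell\sum_{b\text{ inactive}}X_b+10qt.$$
Allowing for the first $32dH$ blocks and one unfinished block, we get
$$Y^\ell\lesssim q(dH+t)+p_\ell\sum_{k:\ell_k\ge\ell}y_k^\ell.$$
This inequality is trivial for $\ell=M$, where $p_M=1$.

Let $B_\ell$ be the number of nonempty blocks of level $\ell<M$. Fact 1 applied to the coins gives $p_\ell B_\ell\lesssim dH+S_\ell+t$. Clock $\ell-1$ records $g_k^{\ell-1}$ on every episode that reaches level $\ell$. Hence, for $\ell\ge2$,
$$p_\ell\sum_{k:\ell_k\ge\ell}y_k^\ell\le dHq+\frac{2qp_\ell B_{\ell-1}}{C_{\ell-1}}=dHq+\frac{2q\,p_{\ell-1}B_{\ell-1}}\iota.$$
For $\ell=1$ the last term is absent. Combining these bounds proves the lemma. ∎

*Proof of Theorem 1, general case.* By (9) and Lemma 7,
$$S_\ell\le N_\ell+O(dH+t)+S_{\ell-1}/2.$$
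Summing over levels gives
$$\sum_\ell S_\ell\lesssim dHn+M(dH+t)\lesssim dHn+\log n\,\log(1/\delta).$$
In particular, $\sum_\ell S_\ell<dH\iota^2$. If $K'<K$, then episode $K'+1$ would also be preceded by at most $dH\iota^2$ commits, a contradiction. Thus $K'=K$, and (8) gives the regret bound and the first switching bound. The failure probabilities sum to less than $\delta$. ∎

### A.4 Analysis for switching cost: i.i.d. initial states

Let $\bar g^\ell$ be the mean of $g^\ell$ under the initial distribution. It is nonincreasing in time.

**Lemma 8.** Every level has $N_\ell\le31dH$. After its first $32dH$ blocks are closed, it has $\bar g^\ell\le250\tau_\ell$.

*Proof.* We use induction on $\ell$. Consider any $m$ consecutive episodes among those reaching level $\ell\ge2$. The induction hypothesis, (6) and $g_k^{\ell-1}\le g^\circ(x_1^k)$ give
$$\sum g^\circ(x_1^k)\le500m\rho_{\ell-1}\tau_\ell+K^{0.1},\qquad\sum y_k^\ell\le2m\tau_\ell+K^{0.1}.\tag{12}$$
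The second inequality also holds for $\ell=1$.

*Counting heavy blocks.* For $\ell=1$, use Lemma 6 and $\rho_1\ge K^{1/30}$.

Let $\ell\ge2$. By Lemma 5(2), (6), (7) and (12), the sum of $u^\circ$ over the samples of an active block is $O(\rho_{\ell-1}q)$. It is therefore at most $C_{\ell-1}q$. Call a sample *covered* if $u^\circ<1$ there. Each active block has at most $C_{\ell-1}q$ uncovered samples, and
$$\sum_{\rm covered}w^\circ\le q/\beta.\tag{13}$$

Suppose a heavy block is in case (I) and its uncovered samples carry at least half of $\sum w$. By Cauchy–Schwarz and (2), its leverage is at least a constant times
$$\frac{q^2/(MC_\ell\beta)^2}{C_{\ell-1}q\,K^{0.01}}.$$
The leverage thus exceeds $K^{1/4}$, as it does in case (II). By Lemma 6, these two kinds together account for at most $5dH$ blocks.

In each remaining heavy block, the covered samples satisfy (I) with half the constant. For the analysis only, give these samples the larger weights
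$$\widetilde\sigma^2=\sigma^2+\nu_\ell\beta w^\circ/q.$$
By (7) and (13), the sums over the covered samples of one block obey
$$\sum\widetilde\sigma^2\lesssim\nu_\ell,\qquad\sum\frac{(w^\circ)^2}{\widetilde\sigma^2}\le\frac{q^2}{\beta^2\nu_\ell}=\iota^4\rho_\ell^3\le\rho_\ell^7.\tag{14}$$

Start from $\widetilde\Lambda_h=\Lambda_h^\circ$. After each remaining heavy block, add $\phi\phi^\top/\widetilde\sigma^2$ for its covered samples at step $h$. We always have $\widetilde\Lambda_h\preceq\Lambda_h(\mathcal W^\ell)$, so the widths for $\widetilde\Lambda_h$ are at least the actual widths. By the first bound in (14), calculation (11) applies with $\widetilde\sigma$. By (10), each such block then multiplies $\prod_h\det\widetilde\Lambda_h$ by at least $\rho_\ell$.

Suppose there are $z\,dH$ such blocks. By the second bound in (14), the matrices $(\Lambda_h^\circ)^{-1}\widetilde\Lambda_h$ have total trace at most $dH(1+z\rho_\ell^7)$. The AM–GM inequality for their $dH$ eigenvalues gives
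$$\rho_\ell^{\,z}\le1+z\rho_\ell^7.$$
Since $\rho_\ell\ge\iota$ is large, this forces $z\le8$. Hence $N_\ell\le13dH$.

*Accuracy.* At least one of the first $32dH$ blocks is light. Let $m$ be its length. From $Y_b\ge q/20$ and (12), we get $m\ge q/(50\tau_\ell)$. The sum of $g_k^\ell$ over the block is at most $2q$. By (6) and monotonicity, $m\bar g^\ell\le5q$ at all later times. Thus $\bar g^\ell\le250\tau_\ell$. ∎

*Proof of Theorem 1, i.i.d. case.* Let $\ell<M$. By Lemma 8, (6) and (12), the total clock accumulated during its prescribed inactive blocks is at most
$$502K\tau_\ell+2K^{0.1}<600\,dHq/p_\ell.$$
The level never finishes these blocks, so $S_\ell\le32dH$.

At the top level, (12) gives $Y^M\le3dHq$. Then (9) and Lemma 8 give $S_M\lesssim dH$. By (8),
$$N_{\rm switch}\lesssim dHM\lesssim dH\log n.\qquad∎$$

*Proof of Corollary 1.* Obliviousness was used only in Lemmas 3 and 7. With $L=d$ there are no bad states, so Lemma 3 is unnecessary. Since $e_h\le\alpha w_h^\ell\le C_\ell\beta w_h^\ell$, the argument for $\ell=1$ in Lemma 5(3) works at every level.

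Lemma 7 is also unnecessary. We have $S_\ell\le32dH$ for $\ell<M$ by construction, and $Y^M\le K\tau_M=dHq$. Thus (9) and Lemma 6 give $\sum_\ell S_\ell\lesssim dHn$. As before, $K'=K$ and (8) applies. The i.i.d. argument is unchanged. ∎

## Appendix B: Analysis for Lower Bound

### B.1 Construction

Let $D=\lfloor d/2\rfloor$, $H_0=\lfloor H/2\rfloor$ and $B=DH_0$. Then $\max\{16,dH/7\}\le B\le dH$. Put $\eta=(K/B)^{1/(2m)}\ge1$.

The states are $x_1,\dots,x_m$ and two absorbing states $+$ and $-$. The reward is $1$ in state $+$ at steps $h>H_0$, and zero otherwise. Split the episodes into $m$ stages, each of length at least $\lfloor K/m\rfloor$. Episodes in stage $j$ start at $x_j$.

At $x_j$, each action $i\in\{1,\dots,D\}$ exits, and all other actions stay. An exit at step $h\le H_0$ leads to $+$ with probability
$$\tfrac12+\eta^{j-m}\vartheta_{h,i},$$
and to $-$ otherwise. Later exits lead to $-$. We call the $B$ pairs $(h,i)$ with $h\le H_0$ *arms*. At most one $\vartheta_{h,i}$ will be nonzero, and it will lie in $[0,1/8]$.

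To make this a linear MDP, use $m+D+3\le d$ orthonormal vectors $e_1,\dots,e_m,e_+,e_-,v_0,\dots,v_D$.

- Staying at $x_j$ has feature $e_j$.
- The absorbing states have features $e_+$ and $e_-$.
- Exit $i$ from $x_j$ has feature $(v_0+\eta^{j-m}v_i)/\sqrt2$.

Rewards and transitions are linear in these features. If $\|f\|_\infty\le1$, the coefficients of $P_hf$ have magnitude at most $1$ on each $e$-vector, $\sqrt2$ on $v_0$, and $2\sqrt2\,\vartheta_{h,i}$ on $v_i$. Their squared norm is at most $m+5\le d$, as required.

### B.2 Minimax Lower Bound

First run the algorithm with $\vartheta=0$. Within a stage, a deterministic policy pulls at most one arm. The expected number of stage–arm pairs that are used is therefore at most
$$\mathbb EN_{\rm switch}+m\le mB/4.$$
At least $B/2$ arms have at most $2K/B$ expected pulls. Hence some such arm $(h,i)$, in some stage $j$, is left unpulled with probability at least $1/2$.

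Now set $\vartheta_{h,i}=\eta^{1-j}/8$. The bias of this arm is $\frac\eta8\sqrt{B/K}$ in stage $j$, and at most $\frac18\sqrt{B/K}$ in earlier stages.

Stop the interaction when the arm is first selected in stage $j$, before its outcome is seen, or else at the end of that stage. For $z\le1/4$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+z))\le4z^2$. By the chain rule, the divergence between the two stopped interactions is at most
$$\frac{2K}B\cdot\frac{4B}{64K}=\frac18.$$
By Pinsker's inequality, their total variation distance is at most $1/4$. In the second instance, the arm is thus left unpulled throughout stage $j$ with probability at least $1/4$.

On that event, every episode of stage $j$ loses at least $\frac H2\cdot\frac\eta8\sqrt{B/K}$. Consequently,
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac14\cdot\frac K{2m}\cdot\frac{H\eta}{16}\sqrt{\frac BK}=\frac{\eta H\sqrt{BK}}{128\,m}.$$
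The bounds $dH/7\le B\le dH$ give Theorem 2. ∎
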